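\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title[Nondominated solutions by rounding and parity]{Short rational functions for nondominated solutions, by rounding and parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multiobjective integer programming, generating functions, integer projection}
\subjclass[2020]{90C29, 90C10, 05A15}

\begin{document}

\begin{abstract}
Blanco and Puerto proved that the nondominated solutions of a
multiobjective integer linear program can be encoded in a short
rational function in polynomial time, when the number of variables is
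fixed and the number of objectives is arbitrary. Their proof rests on
the projection theorem of Barvinok and Woods. We derive the result
directly from Barvinok's theorem for a single polytope. Rounding slacks
down to powers of two leaves between $1$ and $2^n$ witnesses for each
dominated solution, and a fixed polynomial in the number of witnesses
then gives the generating function. The proof uses no flatness theorem,
no parametric integer programming and no induction on the dimension.
It also yields polynomial delay enumeration and the projection theorem
itself.
\end{abstract}

\maketitle

\section*{Introduction}

Barvinok \cite{barvinok94} showed that, in fixed dimension, the sum
$f(P;z)=\sum_{\alpha\in P\cap\Z^n}z^\alpha$ over the integer points of a
rational polytope $P$ can be rewritten in polynomial time as a short sum
of rational functions. The square $[0,M-1]^2$, for instance, has $M^2$
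integer points, and all of them are recorded in
$(1-z_1^M)(1-z_2^M)/((1-z_1)(1-z_2))$. From such a formula the points
can be counted without being listed.

In a multiobjective integer linear program, $k$ linear functions are
to be maximized over $P\cap\Z^n$. The solutions of interest are the
nondominated ones, for which no objective can be improved without
worsening another. In general they are not the integer points of a
polytope. Nevertheless, De Loera, Hemmecke and K\"oppe \cite{dhk09}
computed a short rational function for them in polynomial time when $n$
and $k$ are fixed, and Blanco and Puerto \cite[Theorem 3.1]{bp07} did so
when only $n$ is fixed. The aim of this paper is a simpler proof of the
latter theorem.

Blanco and Puerto observe that the dominated solutions are a projection
of the integer points of a polytope in $\R^{2n}$. They then apply the
projection theorem of Barvinok and Woods \cite[Theorem 1.7]{bw03}, which
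is also the main tool of \cite{dhk09}. The difficulty lies in that
theorem. Its proof uses the flatness theorem to bound the gaps between
projected lattice points, and Kannan's partition \cite{kannan92} to find
a direction of nearly minimal lattice width for every fiber. It also
needs Boolean operations on generating functions, computed by Hadamard
products, and an induction on the dimension of the fibers. The later
version of K\"oppe, Verdoolaege and Woods \cite{kvw08} keeps this plan,
with the sharper partition of Eisenbrand and Shmonin \cite{es08}.

We replace all of these steps by one observation. Call $y$ a witness
for $x$ if $y$ dominates $x$. Round the slacks of the pair $(x,y)$ down
to powers of two, and discard $y$ if the rounded slacks leave room for
a lexicographically positive integer step. The lexicographically largest
witness is never discarded. Of two witnesses congruent modulo $2$, the
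smaller is always discarded, because half of their difference is such a
step. So the number $w(x)$ of remaining witnesses is $0$ if $x$ is
nondominated, and lies between $1$ and $2^n$ otherwise. The indicator
function of the nondominated solutions is therefore a fixed polynomial
in $w(x)$, and the powers of $w(x)$ count integer points in polytopes of
fixed dimension.

The ingredients have a history. Grouping integer points by the dyadic
size of their slacks is the method of Hayes and Larman \cite{hl83} and
of Cook, Hartmann, Kannan and McDiarmid \cite{chkm92} for bounding the
number of vertices of an integer hull. Midpoints of points congruent
modulo $2$ are familiar from the theorem of Doignon, Bell and Scarf
\cite{doignon73,bell77,scarf77}. Goemans and Rothvoss \cite{gr20} use
both devices for bin packing. Closest to our discarding rule is the
algorithm of Ari and Hildebrand \cite{ah26} for integer quadratic
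programming, which discards a dyadic cell when it admits a two-sided
integer displacement of negative curvature. The idea of reducing each
fiber to a bounded number of candidates is Kannan's, who achieves it
through flatness and recursion (see \cite[Theorem 4.1]{es08}). What is
new here, to our knowledge, is that a single one-sided test achieves
such a reduction (Lemma \ref{lemma:parity}), and the resulting formula
\eqref{eq:main}.

Section \ref{sec:barvinok} states Barvinok's theorem and shows how to
set variables equal to $1$. Section \ref{sec:problem} describes the
multiobjective problem. Section \ref{sec:main} proves the encoding
theorem, and Section \ref{sec:delay} deduces that the nondominated
solutions can be listed with polynomial delay.

\section{Rational functions of polytopes}
\label{sec:barvinok}

A \emph{polytope} is a bounded set, possibly empty or of lower
dimension, given by rational linear inequalities encoded in binary. For
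a bounded set $S\subset\R^D$ we write
$f(S;z)=\sum_{\alpha\in S\cap\Z^D}z^\alpha$. A \emph{short rational
function} is an expression
\[
\sum_{i\in I}\gamma_i\,\frac{z^{u_i}}{\prod_{j=1}^{e_i}(1-z^{v_{ij}})}
\]
of polynomial size, where $\gamma_i\in\Q$, the vectors $u_i$ and
$v_{ij}\ne0$ are integral, and the $e_i$ are bounded in terms of the
dimension alone. We quote only one result on these functions.

\begin{theo}[Barvinok \cite{barvinok94}; see {\cite[Theorem 4.4]{bp99}}]
\label{theo:barvinok}
For fixed $D$, there is a polynomial time algorithm that, given a
polytope $R\subset\R^D$, computes signs $\varepsilon_i$ and integral
vectors $u_i$ and $v_{ij}\neq0$ with
\[
f(R;z)=\sum_{i\in I}\varepsilon_i\,
\frac{z^{u_i}}{\prod_{j=1}^{D}(1-z^{v_{ij}})}.
\]
\end{theo}

Its proof needs short lattice vectors, but not the flatness theorem or
Lenstra's algorithm \cite{dk97}. We shall set some of the variables
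equal to $1$, which may be a pole of individual summands. The standard
remedy is to extract a constant term (compare
\cite[Theorem 2.6]{bw03}), and we include the argument for completeness.

\begin{lemma}
\label{lemma:special}
Fix $0\le r\le D$. Given a polytope $R\subset\R^r\times\R^{D-r}$, one can
compute in polynomial time a short rational function for
\[
f(R;z,\one)=\sum_{(x,y)\in R\cap\Z^D}z^x,
\]
with at most $D$ binomials in each denominator. In particular, taking
$r=0$, one can count the integer points of $R$ and decide whether there
are any.
\end{lemma}

\begin{proof}
Split each exponent in the denominators of Theorem \ref{theo:barvinok}
as $(v,v')\in\Z^r\times\Z^{D-r}$. Choose
$\lambda=(1,\nu,\dots,\nu^{D-r-1})$ with $\lambda\cdot v'\ne0$ for every
nonzero $v'$ that occurs. Each such $v'$ excludes fewer than $D$ values
of $\nu$, so trying $\nu=1,2,\dots$ succeeds in polynomial time.
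Substitute $(1+\tau)^{\lambda_1},\dots,(1+\tau)^{\lambda_{D-r}}$ for the
last $D-r$ variables. Then $f(R;z,\one)$ is the sum of the constant
terms of the summands, expanded as Laurent series in $\tau$ over
$\Q(z)$.

With $a=\lambda\cdot v'$ and $g=(1+\tau)^a-1=a\tau+\cdots$, the factor
belonging to $(v,v')$ becomes
\[
-\frac1g\quad\text{if }v=0,
\qquad\qquad
\sum_{l\ge0}\frac{z^{lv}\,g^l}{(1-z^v)^{l+1}}\quad\text{if }v\ne0 .
\]
In the first case $a\neq0$, so the factor is $\tau^{-1}$ times a power
series over $\Q$. If a summand has $e$ factors of this kind, its
constant term is the coefficient of $\tau^e$ in a product of $D+1$
explicit power series, one of them the numerator. Since $e\le D$, this
coefficient is a sum of a bounded number of fractions, computable in
polynomial time. Each has at most $(D-e)+e=D$ binomials in its
denominator.
\end{proof}

\section{Multiobjective integer linear programs}
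\label{sec:problem}

Let $A\in\Z^{m\times n}$ and $b\in\Z^m$ be such that
$P=\{x\in\R^n:Ax\le b,\ x\ge0\}$ is bounded, and let
$C\in\Z^{k\times n}$ have rows $c_1,\dots,c_k$. We consider the problem
\begin{equation}
\label{eq:moilp}
\max\ (c_1x,\dots,c_kx)\qquad\text{subject to}\qquad x\in P\cap\Z^n .
\end{equation}
A feasible solution $y$ \emph{dominates} a feasible solution $x$ if
$Cy\ge Cx$ and $Cy\ne Cx$. Inequalities between vectors are
componentwise. We denote by $X_E$ the set of all feasible solutions that
are not dominated. Distinct solutions with the same objective values are
all retained in $X_E$.

Following \cite{bp07}, we describe dominance by the polytope
\[
P_C=\Bigl\{(x,y)\in P\times P:\ Cy\ge Cx,\quad
\sum_{i=1}^k c_iy\ge\sum_{i=1}^k c_ix+1\Bigr\}\subset\R^{2n}.
\]
Since $C$ is integral, a feasible solution $x$ is dominated if and only
if $(x,y)\in P_C$ for some $y\in\Z^n$.

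\section{A short rational function for the nondominated solutions}
\label{sec:main}

In this section we prove the theorem of Blanco and Puerto. Both $m$ and
$k$ are part of the input.

\begin{theo}
\label{theo:main}
Fix $n$. Given $A$, $b$ and $C$ as in Section \ref{sec:problem}, one can
compute in polynomial time a short rational function equal to
$f(X_E;z)=\sum_{x\in X_E}z^x$. Each of its denominators has at most
$n(2^n+1)$ binomials.
\end{theo}

The proof uses two lemmas, which hold for any polytope
\[
Q=\{(x,y)\in\R^r\times\R^n:\ Fx+Gy\le h\}
\]
given by $q$ inequalities with integer coefficients. An integer point
of $Q$ has a nonnegative integer slack vector $s(x,y)=h-Fx-Gy$. Its
\emph{type} $\sigma(x,y)$ is obtained by rounding each entry of $s(x,y)$
down to the nearest element of $\{0,1,2,4,8,\dots\}$. Thus
\begin{equation}
\label{eq:round}
\tfrac12\,s(x,y)\ \le\ \sigma(x,y)\ \le\ s(x,y).
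\end{equation}
Call a type $\sigma$ \emph{improvable} if $Gd\le\sigma$ for some
lexicographically positive $d\in\Z^n$, that is, some $d\neq0$ whose
first nonzero entry is positive. Let $W$ be the set of integer points of
$Q$ whose type is not improvable. For $x\in\Z^r$ put
\[
w(x)=\#\{y:(x,y)\in W\}.
\]

\begin{lemma}
\label{lemma:parity}
Let $x\in\Z^r$. If $(x,y)\in Q$ for some $y\in\Z^n$, then
$1\le w(x)\le2^n$. Otherwise $w(x)=0$.
\end{lemma}

\begin{proof}
The last assertion holds because $W\subseteq Q$. For the lower bound,
let $y$ be the lexicographically largest integer vector with
$(x,y)\in Q$. If $d\in\Z^n$ and $Gd\le\sigma(x,y)$, then
$Gd\le s(x,y)$ by \eqref{eq:round}, so $(x,y+d)\in Q$. Hence $d$ is not
lexicographically positive, and $(x,y)\in W$.

If $w(x)>2^n$, then $W$ contains two points $(x,y)$ and $(x,y')$ with
$y\equiv y'\pmod2$ and $y$ lexicographically smaller than $y'$. The
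vector $d=(y'-y)/2$ is integral and lexicographically positive, and
\[
Gd=\tfrac12\bigl(s(x,y)-s(x,y')\bigr)\le\tfrac12\,s(x,y)\le\sigma(x,y).
\]
So the type of $(x,y)$ is improvable, a contradiction.
\end{proof}

For example, let $Q=\{(x,y)\in\R^2:0\le3y\le x\le M\}$. The type of an
integer point is improvable exactly when the slack $x-3y$ is still at
least $3$ after rounding, that is, when $x-3y\ge4$. For
$0\le x\le M$ we get $w(x)=2$ if $x$ is a positive multiple of $3$, and
$w(x)=1$ otherwise.

\begin{lemma}
\label{lemma:cells}
For fixed $r$ and $n$, one can compute in polynomial time pairwise
disjoint polytopes $Q_1,\dots,Q_N$ with
$W=(Q_1\cup\dots\cup Q_N)\cap\Z^{r+n}$.
\end{lemma}

\begin{proof}
If $Q$ is empty, take $N=0$. Otherwise, find by linear programming a
positive integer $L$, bounded by a polynomial in the input size, such
that all slacks on $Q$ are less than $2^L$. Each entry of a type then
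takes one of the $L+1$ values $0,1,2,4,\dots,2^{L-1}$. The points of
type $\sigma$ are the integer points of the polytope cut out of $Q$ by
\begin{equation}
\label{eq:cell}
\sigma_i\le s_i(x,y)\le\max\{0,\,2\sigma_i-1\},\qquad i=1,\dots,q,
\end{equation}
and these polytopes are pairwise disjoint. So it suffices to list the
types that occur and to recognize the improvable ones.

Consider the hyperplanes $s_i(x,y)=2^l-\frac12$, where $0\le l<L$ and
$s_i$ is not constant. They contain no integer point, and any two
points of different types are separated by one of them. Since $H$
hyperplanes divide $\R^D$ into at most
$\sum_{j=0}^{D}\binom Hj\le(H+1)^D$ regions, at most $(qL+1)^{r+n}$
types occur.

We list them one entry at a time. Given the prefixes
$(\sigma_1,\dots,\sigma_{i-1})$ that occur, try all $L+1$ values of
$\sigma_i$. Keep those for which $Q$ has an integer point satisfying the
first $i$ conditions in \eqref{eq:cell}, as decided by Lemma
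\ref{lemma:special}. Every prefix kept extends to a type that occurs, so
no list has more than $(qL+1)^{r+n}$ members.

Finally, $\sigma$ is improvable if and only if one of the $n$ systems
\begin{equation}
\label{eq:test}
Gd\le\sigma,\quad d_1=\dots=d_{j-1}=0,\quad d_j\ge1\qquad(j=1,\dots,n)
\end{equation}
has an integer solution. As $Q$ is nonempty and bounded, $Gd\le0$ forces
$d=0$. Hence these systems define polytopes, and Lemma
\ref{lemma:special} decides them too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Apply the two lemmas to $Q=P_C$, with $r=n$. The polynomial
\[
p(t)=\prod_{j=1}^{2^n}\Bigl(1-\frac tj\Bigr)=1+\sum_{j=1}^{2^n}p_j\,t^j
\]
depends only on $n$, equals $1$ at $0$, and vanishes at $1,\dots,2^n$.
By Lemma \ref{lemma:parity}, a feasible solution $x$ has $p(w(x))=1$ if
it is nondominated, and $p(w(x))=0$ if it is dominated. Since $w$
vanishes outside $P$,
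\[
f(X_E;z)=\sum_{x\in P\cap\Z^n}p(w(x))\,z^x
=f(P;z)+\sum_{j=1}^{2^n}p_j\sum_{x\in\Z^n}w(x)^jz^x .
\]
Now $w(x)^j$ counts the tuples $(y^1,\dots,y^j)$ with all
$(x,y^l)\in W$, and each point of $W$ lies in exactly one of
$Q_1,\dots,Q_N$. For $\iota\in\{1,\dots,N\}^j$ define the polytope
\begin{equation}
\label{eq:R}
R_\iota=\{(x,y^1,\dots,y^j)\in\R^{n(j+1)}:\
(x,y^l)\in Q_{\iota_l}\text{ for }l=1,\dots,j\}.
\end{equation}
Then
\begin{equation}
\label{eq:main}
f(X_E;z)=f(P;z)+\sum_{j=1}^{2^n}p_j
\sum_{\iota\in\{1,\dots,N\}^j}f(R_\iota;z,\one).
\end{equation}
Because $n$ is fixed and $N$ is polynomially bounded, the right-hand
side involves polynomially many polytopes. Each has polynomial size and
lies in a space of dimension at most $n(2^n+1)$. Applying Lemma
\ref{lemma:special} to each of them completes the proof.
\end{proof}

Algorithm \ref{alg:encode} summarizes the construction. The degree of
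its polynomial time bound is exponential in $n$, and we make no claim
of practical efficiency.

\begin{algo}[Encoding the nondominated solutions]
\label{alg:encode}
\leavevmode
\begin{description}
\item[Input] $A\in\Z^{m\times n}$, $b\in\Z^m$, $C\in\Z^{k\times n}$.
\item[Step 1] List the types of the integer points of $P_C$.
\item[Step 2] Discard each type for which a system \eqref{eq:test} has
an integer solution. Let $Q_1,\dots,Q_N$ be the polytopes
\eqref{eq:cell} of the remaining types.
\item[Step 3] Apply Lemma \ref{lemma:special} to $P$ and to the
polytopes \eqref{eq:R}, for $j=1,\dots,2^n$.
\item[Output] The sum \eqref{eq:main}.
\end{description}
\end{algo}

\begin{remark}[The projection theorem]
For an arbitrary polytope $Q$ as above, Lemma \ref{lemma:parity} says
that $1-p(w(x))$ is the indicator function of
$S=\{x\in\Z^r:(x,y)\in Q\text{ for some }y\in\Z^n\}$. Defining
$R_\iota\subset\R^{r+nj}$ as in \eqref{eq:R}, we obtain
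\[
f(S;z)=-\sum_{j=1}^{2^n}p_j\sum_{\iota\in\{1,\dots,N\}^j}
f(R_\iota;z,\one).
\]
This proves the projection theorem of \cite{bw03} for fixed $r$ and $n$,
with at most $r+n2^n$ binomials in each denominator. The image of the
integer points of a polytope $P'\subset\R^n$ under a matrix
$T\in\Z^{r\times n}$ is the case $Q=\{(Ty,y):y\in P'\}$.
\end{remark}

\begin{remark}[What any proof must contain]
For $C=0$, Theorem \ref{theo:main} gives a short rational function for
$P$ itself, so some form of Barvinok's theorem is unavoidable. Theorem
\ref{theo:main} also implies the projection theorem. Indeed, translate
$Q$ by an integer vector into a cube $[0,M]^{r+n}$, and let $P$ be the
convex hull of $Q\times\{1\}$ and $[0,M]^r\times\{0\}^{n+1}$, in
coordinates $(x,y,t)$. For the objectives $\pm x_1,\dots,\pm x_r,t$, the
dominated solutions are exactly the points $(x,0,0)$ with $x\in S$. So
a proof of Theorem \ref{theo:main} that does not quote the projection
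theorem has in effect to prove it, as ours does.
\end{remark}

\section{Listing the nondominated solutions with polynomial delay}
\label{sec:delay}

Theorem \ref{theo:main} describes $X_E$ implicitly. An explicit list may
be exponentially long, so one asks for \emph{polynomial delay}: the time
before the first output, between consecutive outputs, and after the last
output should be polynomial in the input size. We use the bisection
search of \cite{dhk09,bp07}. There the boxes are tested by Hadamard
products, whereas here it is enough to count points in polytopes.

\begin{theo}
For fixed $n$, the nondominated solutions of Problem \eqref{eq:moilp}
can be counted in polynomial time, and listed in lexicographic order
with polynomial delay and polynomial space.
\end{theo}

\begin{proof}
Let $B\subset\R^n$ be a polytope. Summing the coefficients of $z^x$ in
\eqref{eq:main} over $x\in B\cap\Z^n$ gives
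\begin{equation}
\label{eq:count}
\#(X_E\cap B)=\#(P\cap B\cap\Z^n)+\sum_{j=1}^{2^n}p_j\sum_{\iota}
\#\bigl(R_\iota\cap(B\times\R^{nj})\cap\Z^{n(j+1)}\bigr),
\end{equation}
where $\iota$ ranges over $\{1,\dots,N\}^j$. By Lemma
\ref{lemma:special}, this number is computable in polynomial time.
Taking $B=P$ counts $X_E$.

Choose a polynomially bounded integer $K\ge1$ with
$P\subseteq[0,2^K-1]^n$, and search this box depth first. At each box
$B$, evaluate \eqref{eq:count}, and return if the result is $0$.
Otherwise, if $B$ is a single point, output it. If it is not, halve the
integer range of the first coordinate that is not yet fixed, and search
the lower half and then the upper half.

This outputs each point of $X_E$ once, in lexicographic order. The
search has depth at most $nK$, and every box that is split contains a
point of $X_E$. Hence $O(nK)$ boxes are tested before the first output,
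between consecutive outputs, and after the last one. Only the polytopes
in \eqref{eq:main} and the current branch need to be stored.
\end{proof}

\begin{remark}[Optimizing a further criterion]
As noted in \cite{bp07}, one can also maximize a linear function $cx$,
with $c\in\Z^n$, over $X_E$ in polynomial time for fixed $n$. Here this
follows from \eqref{eq:count} with $B=P\cap\{x:cx\ge\gamma\}$. Binary
search on the integer $\gamma$ finds the optimal value, and the search
above, restricted to $cx\ge\gamma$, finds an optimal solution.
\end{remark}

\end{document}
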